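# When Is the Spectrum of a Modular Random Graph a Superposition of Semicircles?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system of uncoupled, fully connected random modules has a spectral density that is a superposition of semicircles. We ask whether this remains *exactly* true, with a continuum of radii, once the modules are coupled. For extensive cross-connectivity we prove that it does whenever the couplings are hierarchical, for any number and sizes of modules. The weak limits of hierarchical spectra are precisely the superpositions of centred semicircles. The reason is that this class of laws is preserved by free convolution with a semicircle. The superposition is also exact for arbitrary coupling patterns whose variances lie within a sufficiently small universal ratio of one another. For two extensively cross-connected modules of equal size we determine the complete phase diagram. In particular, the superposition is exact if $J_p^2\le(\frac12+\frac{7}{2\sqrt{17}})\max(J_1^2,J_2^2)$, and this constant is optimal. For finite cross-connectivity we show that the property fails when the mean connectivity is small and the intra-module couplings are sufficiently weak.

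## 1. Introduction

Many networks are built from modules, and the modules are often grouped in turn into larger units. Spectra are a standard means of detecting such organization. To interpret a spectrum, however, one has to know which shapes a given kind of organization can produce. A triangular density, for example, was first associated with scale-free growth [3], yet nearly triangular densities also occur in very simple modular systems [1].

Ergün and Kühn [1] computed spectra of fully connected Gaussian modules joined by random cross-connections; sparse modules were treated in [2]. Without cross-connections each module contributes a semicircle. When the number of cross-connections per node diverges, the densities found in [1] look like smoothed and broadened superpositions of semicircles, and are described there in those terms. That description is qualitative. Coupling acts non-linearly on the density, and there is no evident reason why the outcome should again be a superposition.

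The equations for such densities are by now rigorously established [4]. Ajanki, Erdős and Krüger [5] classified their singularities, which include internal gaps and cusps, and gave a condition for the support to be one interval [5, Theorem 2.11]. The closest result on global shape that we know of is due to Hasebe and Ueda [8, Theorem 3.6]: free convolution with a semicircle preserves symmetric unimodality. Finite superpositions of semicircles appear for block-circulant matrices, which can be decoupled by symmetry [9]. Other families of mixtures have been studied in free probability, such as free multiplicative mixtures of the semicircle [10] and scale mixtures of Boolean stable laws [11]. We have found no study of exact superposition for coupled modules.

Here we show that the picture of [1] is an identity for a large class of extensively cross-connected systems, provided that the radii may change and may form a continuum. The class contains every hierarchical system (Theorem 3) and every nearly homogeneous one (Theorem 4). For two modules of equal size we decide the question for all parameter values (Theorem 2). The property is stronger than unimodality. Symmetric unimodal laws are the one-dimensional marginals of rotation-invariant laws on $\mathbb R^3$, whereas superpositions of semicircles are the marginals of such laws on $\mathbb R^4$.

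Sec. 2 sets up the problem. Sec. 2.1 proves the invariance under free convolution (Theorem 1), and Secs 2.2 and 2.3 treat two modules with extensive and with finite cross-connectivity. Sec. 3 deals with many modules. Consequences are discussed in Sec. 4, and open points in Sec. 5.

## 2. A Modular System and Its Superpositions

The two-module system of [1] is the $2N\times2N$ matrix
$$H=\begin{pmatrix}M^{(1)}&V\\V^t&M^{(2)}\end{pmatrix}.$$
Its entries are independent up to symmetry, with $M^{(\mu)}_{ij}\sim\mathcal N(0,J_\mu^2/N)$. Each $V_{ij}$ is $\mathcal N(0,J_p^2/c)$ with probability $c/N$, and zero otherwise. The system is *extensively* cross-connected if $c\to\infty$ with $N$, and *finitely* cross-connected if $c$ is fixed.

More generally, take $M$ extensively cross-connected modules of sizes $r_\mu N$, with entries of variance $S_{\mu\nu}/N$ in block $(\mu,\nu)$. Put $r=\sum_\mu r_\mu$. The limiting spectral law $\rho$ is given by [1, 4]
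$$G_\mu=\frac1{z-\sum_\nu S_{\mu\nu}r_\nu G_\nu},\qquad G(z)=\int\frac{\rho(d\lambda)}{z-\lambda}=\frac1r\sum_\mu r_\mu G_\mu .\tag{1}$$
For $\operatorname{Im}z>0$ there is exactly one solution with all $\operatorname{Im}G_\mu<0$, and $\rho$ is symmetric and compactly supported [5, Theorem 2.1]. We take (1) as the definition of $\rho$. Its moments are polynomials in $S$, so it depends weakly continuously on $S$. We write $\rho(\lambda)$ for its density when there is one.

Let $\sigma_v$ be the centred semicircle law of variance $v$, with $\sigma_0=\delta_0$. Its even moments are $C_kv^k$, where $C_k$ is the Catalan number. Define
$$\mathcal S=\Big\{\int\sigma_v\,W(dv):\ W\text{ a probability measure on }[0,\infty)\Big\}.$$
This set is convex. It is weakly closed, because tightness of the superpositions implies tightness of the weights $W$.

The free convolution $\rho\boxplus\sigma_t$ is the law whose Cauchy transform solves Pastur's equation $G_t(z)=G(z-tG_t(z))$ [6]. Biane [7] showed that for $t>0$ the function $G_t$ extends continuously to the real axis, that $|G_t|\le t^{-1/2}$, and that the density is real analytic where it is positive. By uniqueness in (1),
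$$\text{adding }t\text{ to every }S_{\mu\nu}\text{ replaces }\rho\text{ by }\rho\boxplus\sigma_{rt}.\tag{2}$$
Biane's statements therefore apply to $\rho$ whenever all $S_{\mu\nu}>0$.

We use the variable $y=\lambda^2/4$, in which the density $\sigma_v(\lambda)$ reads $\sqrt{(v-y)_+}/(\pi v)$, and the Abel transform
$$\mathcal If(w)=\int_w^\infty\frac{f(y)\,dy}{\sqrt{y-w}} .$$
It is injective, since $\mathcal I^2f(w)=\pi\int_w^\infty f$. For $w<v$ and $n\ge0$,
$$\mathcal I\big[(v-\cdot)_+^{\,n-1/2}\big](w)=\mathrm B(n+\tfrac12,\tfrac12)\,(v-w)^n.\tag{3}$$

**Lemma 1.** *Let $\rho$ be a symmetric, compactly supported law with continuous density. Put $F(y)=\rho(2\sqrt y)^2$.*

*(i) If $F$ is convex on $[0,\infty)$, then $\rho\in\mathcal S$.*

*(ii) If $F$ vanishes on $[y_e,\infty)$ and is strictly concave on some interval $(y_1,y_e)$, then $\rho\notin\mathcal S$.*

*Proof.* (i) A non-negative convex function of compact support on $[0,\infty)$ is non-increasing. Let $f=\sqrt F$. Then $\mathcal If(w)=2\int_0^\infty f(w+x^2)\,dx$ is twice the area under the graph of $x\mapsto f(w+x^2)$. In polar coordinates,
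$$\mathcal If(w)=\int_0^{\pi/2}R_\vartheta(w)\,d\vartheta,\qquad R_\vartheta(w)=\min\{R\ge0:\ F(w+R\cos^2\vartheta)\le R\sin^2\vartheta\}.$$
The inequality in braces defines a convex set of pairs $(w,R)$, which is the epigraph of $R_\vartheta$. Hence $\mathcal If$ is convex. It is also continuous and compactly supported, so it is a positive superposition of the functions $(v-w)_+$. Now use (3) with $n=1$, and the injectivity of $\mathcal I$.

(ii) If $\rho\in\mathcal S$, then $W$ is carried by $[0,y_e]$. For $v\le y_e$ the ratio $(v-y)_+/(y_e-y)$ is non-increasing in $y<y_e$, and hence so is $F(y)/(y_e-y)$. Strict concavity would make this last ratio strictly increasing on $(y_1,y_e)$. ∎

### 2.1. Adding a Uniform Coupling

Let $\rho$ be symmetric and compactly supported. Write the even moments of $\rho\boxplus\sigma_t$ as $C_kZ_k(t)$. Pastur's equation gives $\partial_tG_t=-G_t\,\partial_zG_t$, that is,
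$$\frac{dZ_k}{dt}=\frac k{C_k}\sum_{i+j=k-1}C_iC_jZ_iZ_j .\tag{4}$$
We have to show that (4) preserves the moment sequences of positive measures on $[0,\infty)$.

#### 2.1.1. An Inequality for Two Semicircles

For a polynomial $p(v)=\sum p_kv^k$ define the symmetric function
$$\mathcal Bp(u,v)=\sum_kp_k\frac k{C_k}\sum_{i+j=k-1}C_iC_ju^iv^j .$$

**Lemma 2.** *Suppose that $p\ge0$ on $[0,\infty)$ and that $p(u)=p(v)=0$, where $u,v\ge0$. Then $\mathcal Bp(u,v)\ge0$.*

*Proof.* Note that $p'$ vanishes at every positive zero of $p$. The Catalan recursion gives $\mathcal Bp(v,v)=p'(v)\ge0$.

Next let $u=0<v$. Since $kC_{k-1}/C_k=\frac k4+\frac38+\frac3{8(2k-1)}$ and $p_0=0$,
$$v\,\mathcal Bp(0,v)=\tfrac14vp'(v)+\tfrac38p(v)+\tfrac3{16}\int_0^1p(vx)\,x^{-3/2}dx\ge0 .$$

It remains to treat $0<u<v$. Put $\varphi(\lambda)=\sum p_k\lambda^{2k}/C_k$, so that $\int\varphi\,d\sigma_v=p(v)$ and $\int\lambda\varphi'\,d\sigma_v=2vp'(v)$. Expanding in monomials shows that
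$$\mathcal Bp(u,v)=\frac12\iint\frac{\varphi'(\lambda)-\varphi'(\lambda')}{\lambda-\lambda'}\,\sigma_u(d\lambda)\,\sigma_v(d\lambda').$$
Split the integrand into two principal values, and insert
$$\mathrm{p.v.}\!\int\frac{\sigma_v(d\lambda')}{\lambda-\lambda'}=\frac{\lambda-\operatorname{sgn}(\lambda)\sqrt{(\lambda^2-4v)_+}}{2v}.$$
With $\Phi(y)=\varphi(2\sqrt y)$ and $\ell(y)=\sqrt{(v-y)(y-u)}$, one integration by parts gives
$$\mathcal Bp(u,v)=\frac{u\,p'(u)}{2v}+\frac{v\,p'(v)}{2u}+\frac1{\pi uv}\int_u^v\Phi(y)\,\ell'(y)\,dy .\tag{5}$$
The first two terms vanish. For the third, put $P(w)=wp(w)$. One checks on monomials that
$$\Phi(y)=p(0)+\sqrt y\int_0^y\frac{P''(w)\,dw}{\sqrt{y-w}} .$$
Since $\int_u^v\ell'=0$, Fubini's theorem yields
$$\int_u^v\Phi\,\ell'\,dy=\int_0^vP''K\,dw,\qquad K=\mathcal I\big[\sqrt y\,\ell'(y)\,\mathbf 1_{(u,v)}(y)\big]\in L^1(0,v).\tag{6}$$
We claim that $K$ is smooth and convex on each of $[0,u)$ and $(u,v]$, where its value at $v$ is defined by continuity.

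For $w<u$, integration by parts gives
$$K(w)=\frac w2\int_u^v\frac{\ell(y)\,dy}{\sqrt y\,(y-w)^{3/2}} .$$
This is a power series in $w$ with non-negative coefficients, and $K(0)=0$.

For $w>u$, write
$$2\sqrt y\,\ell'(y)=\frac{(v-y)h_1(y)-h_2(y)}{\sqrt{v-y}},\qquad h_1=(1-u/y)^{-1/2},\quad h_2=y\,(1-u/y)^{1/2}.$$
Both $h_1$ and $h_2'$ are power series in $1/y$ with non-negative coefficients. Their expansions in powers of $v-y$ therefore have non-negative coefficients, and converge for $u<y\le v$. Because $-h_2(y)=-h_2(v)+\int_y^vh_2'$, we obtain
$$\sqrt y\,\ell'(y)=\sum_{n\ge0}\gamma_n(v-y)^{n-1/2},\qquad\gamma_n\ge0\ \text{ for }n\ge1 .$$
By (3), $K$ is a power series in $v-w$ in which only the constant term can be negative. This proves the claim.

Finally, let $\chi_\varepsilon\in[0,1]$ be a standard smooth cut-off, equal to $0$ for $|w-u|\le\varepsilon$ and to $1$ for $|w-u|\ge2\varepsilon$. As $P$ has a double zero at $u$, the functions $(\chi_\varepsilon P)''$ are uniformly bounded on $[0,v]$. Hence
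$$\int_0^vP''K=\lim_{\varepsilon\to0}\int_0^v(\chi_\varepsilon P)''K=\lim_{\varepsilon\to0}\int_0^v\chi_\varepsilon PK''\ge0 .$$
There are no boundary terms, because $P(0)=K(0)=0$ and $P(v)=P'(v)=0$. ∎

#### 2.1.2. Invariance of the Superpositions

Lemma 2 says that the vector field (4) does not point out of the cone of moment sequences. We exploit this in the manner of Nagumo's tangency criterion [12].

Let $\rho=\int\sigma_vW(dv)$ with $W$ compactly supported. Fix $n\ge1$ and $\varepsilon>0$. For $0\le k\le n$, let $Z_k^\varepsilon$ solve (4) with $\varepsilon k!$ added to the right-hand side, starting from $Z_k^\varepsilon(0)=\int v^kdW+\varepsilon k!$. The system is triangular, so its solution is polynomial in $t$ and $\varepsilon$.

Put $L_t(p)=\sum p_kZ_k^\varepsilon(t)$. Let $\mathcal P_n$ be the closed cone of polynomials of degree at most $n$ that are non-negative on $[0,\infty)$. Since $k!=\int_0^\infty v^ke^{-v}dv$, the functional $L_0$ is strictly positive on $\mathcal P_n\setminus\{0\}$.

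Suppose that strict positivity is ever lost. By compactness of the unit sphere of $\mathcal P_n$ there is a first such time $t_0>0$. Then $L_{t_0}\ge0$ on $\mathcal P_n$, and $L_{t_0}(p)=0$ for some non-zero $p\in\mathcal P_n$.

Division by $(1+v)^n$ maps the polynomials of degree at most $n$ onto a subspace of $C[0,\infty]$ that contains the constants. A positive functional on such a subspace is given by a positive measure. Thus, for every polynomial $q$ of degree at most $n$,
$$L_{t_0}(q)=\int q\,dW_0+\gamma\,q_n,$$
with $W_0$ a positive measure on $[0,\infty)$ and $\gamma\ge0$. Taking $q=p$ shows that $W_0$ is carried by the zeros of $p$. The right-hand side of (4) involves only indices below $n$, so Lemma 2 gives
$$\frac d{dt}L_t(p)\Big|_{t_0}=\iint\mathcal Bp\;dW_0\,dW_0+\varepsilon\int_0^\infty p(v)e^{-v}dv>0 .$$
This contradicts $L_t(p)>0=L_{t_0}(p)$ for $t<t_0$.

Letting $\varepsilon\to0$, we find that $\sum p_kZ_k(t)\ge0$ for every polynomial $p$ that is non-negative on $[0,\infty)$. By Stieltjes' theorem the $Z_k(t)$ are the moments of a probability measure $W_t$ on $[0,\infty)$. The law $\int\sigma_vW_t(dv)$ has the same moments as the compactly supported law $\rho\boxplus\sigma_t$, so the two coincide.

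For general $W$ we truncate, and use the weak continuity of $\boxplus$ [13] and the closedness of $\mathcal S$. We have proved:

**Theorem 1.** *If $\rho\in\mathcal S$, then $\rho\boxplus\sigma_t\in\mathcal S$ for all $t\ge0$.*

### 2.2. Two Extensively Cross-Connected Modules

Now take $r_1=r_2=1$ in (1), with $S_{11}=a=J_1^2$, $S_{22}=b=J_2^2$ and $S_{12}=s=J_p^2>0$. We may assume $a\ge b$. Set
$$g=\frac{\sqrt{ab}}s,\qquad h=\frac{a+b}{2s}.$$
The main case is $a>b>0$ and $g<1$. In that case we rescale so that $ab=1$ and $s>1$.

#### 2.2.1. A Parametric Form of the Density

For $Y_\mu=G_\mu/z$, Eq. (1) reads
$$z^{-2}=Y_1(1-aY_1-sY_2)=Y_2(1-bY_2-sY_1).$$
Thus $Y_1-aY_1^2=Y_2-bY_2^2$. This conic is an affine image of the standard hyperbola, and its complex points are
$$2Y_1=b(1+\cosh\theta)-\sinh\theta,\qquad2Y_2=a(1-\cosh\theta)+\sinh\theta .$$
Introduce
$$\Delta=s(a+b)-2>0,\qquad A=\frac{2s-a-b}\Delta=\frac{g(1-h)}{h-g^2},\qquad D=\frac{s(a-b)}\Delta .$$
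These satisfy $1-A^2=D^2(1-g^2)$, so $|A|<1$. Substitution gives
$$\frac Gz=\frac{a+b-(a-b)\cosh\theta}4,\qquad\tau:=\frac4{\Delta z^2}=\sinh\theta\,(D+A\sinh\theta-\cosh\theta).\tag{7}$$
Since $G$ is continuous up to the real axis, (7) also holds at $z=\lambda>0$, for some $\theta=\alpha+i\beta$. There $\pi\rho(\lambda)=\frac14(a-b)\lambda\,|\sinh\alpha\sin\beta|$.

Suppose that $\rho(\lambda)>0$, and put
$$T=\tanh\alpha,\qquad U=1-T^2,\qquad Q=1-2AT+T^2,\qquad\xi=\sinh^2\alpha=T^2/U .$$
The imaginary part of the second equation in (7) gives $\cos\beta=D\sqrt U/Q$. Its real part then gives $\tau$:
$$k:=\cos^2\beta=\frac{D^2U}{Q^2},\qquad\tau=(T-A)(1+\xi-k),\qquad\Xi:=\sinh^2\alpha\,\sin^2\beta=\xi(1-k).\tag{8}$$
We regard these as functions of $T$. Necessarily $k<1$, and $T>A$ because $\tau>0$.

The set $\{T:k\ge1\}$ is an interval, since $Q-D\sqrt U$ is convex. We have $k(A)=1/(1-g^2)>1$. If $A\le0$, then $s<a$, and so also $k(0)=D^2>1$. The admissible values of $T$ therefore form an interval $(T_e,1)$, where $T_e>\max(A,0)$ and $k(T_e)=1$. On this interval
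$$-\frac{d\log k}{dT}=\frac{2T}U+\frac{4(T-A)}Q>0,\tag{9}$$
and $\tau$ increases, with positive derivative, from some $\tau_e>0$ to $\infty$.

It follows that $\rho$ vanishes for $\lambda\ge\lambda_e:=2/\sqrt{\Delta\tau_e}$. At each $\lambda\in(0,\lambda_e)$ it is either zero or the positive continuous function prescribed by (8). As $\rho$ is continuous and not identically zero, the second alternative holds throughout. In the notation of Lemma 1,
$$F(y)=\text{const}\cdot y\,\Xi,\qquad\tau=1/(\Delta y).$$
Consequently $F''$ has the sign of $d^2\Xi/d\tau^2$.

#### 2.2.2. The Phase Diagram

Put $x=U/Q$ and $q=1-x=2T(T-A)/Q$. Both lie in $(0,1)$. With a dot denoting $T\,d/dT$,
$$\dot\xi=2\xi(1+\xi),\qquad\dot q=-\dot x=x(2\xi+q),\qquad\dot k=-2k(\xi+q),\qquad\frac{T-A}T=\frac q{2x\xi}.$$
From (8) we get $\dot\Xi=2\xi n_1$ and $\dot\tau=Tn_2/x$, where
$$n_1=1+\xi-kx,\qquad n_2=1+\xi+k\,(q-x+q^2/\xi).$$
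Hence $d\Xi/d\tau=(2T/Q)\,n_1/n_2$. Since $T\frac d{dT}\log(T/Q)=x$, the sign of $F''$ is that of
$$\Omega=x\,n_1n_2+\dot n_1n_2-n_1\dot n_2,$$
where
$$\dot n_1=2\xi(1+\xi)+kx(4\xi+3q),\qquad\dot n_2=2\xi(1+\xi)+k\big[(6-8q)\xi+8q-14q^2-4q^3/\xi\big].$$
Collecting terms gives
$$\Omega=k\,\frac{(\xi+q)^2}\xi\,(4q-\xi+5q\xi)+x(1-k)^2(1+\xi)^2+xk(1-k)\Big(\xi^2+\frac{q^2}\xi-2xq\Big).\tag{10}$$
Both sides are quadratic in $k$, so (10) is verified by comparing the coefficients of $k^2$ and the values at $k=0$ and $k=1$. At $k=1$ one has $n_1=\xi+q$, $n_2=(\xi+q)^2/\xi$ and $\dot n_2=(\xi+q)(2\xi+8-10q-4q^2/\xi)$. Moreover,
$$4q-\xi+5q\xi=\frac{xT}{U^2}\,\Gamma(T),\qquad\Gamma(T)=T^3+7T-8A .$$
There are three cases.

*Case $A\le0$.* Here $\Gamma>0$ and $q\ge2x\xi$, so every term in (10) is non-negative.

*Case $A>0$ and $\Gamma(T_e)\ge0$.* Here $\Gamma(T)\ge7(T-T_e)$. Using $(\xi+q)^2\ge4\xi q$, the first term in (10) is at least $28\,xkq\,T(T-T_e)/U$. From (9) and $Q\ge U$,
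$$1-k\le-\log k\le6T(T-T_e)/U .$$
The only negative contribution to (10) is $-2x^2kq(1-k)$, and it is therefore at least $-12\,xkq\,T(T-T_e)/U$. Thus $\Omega\ge0$.

*Case $\Gamma(T_e)<0$.* Since $k(T_e)=1$, we have $\Omega<0$ near $T_e$.

In the first two cases $F$ is convex on its support and vanishes at the edge, so it is convex on $[0,\infty)$. In the third case it is strictly concave near the edge. By Lemma 1, $\rho\notin\mathcal S$ exactly when $\Gamma(T_e)<0$.

To make this explicit, let $A>0$, let $T_*\in(A,1)$ be the zero of $\Gamma$, and put $w_*=T_*^2$. Then
$$Q(T_*)=\tfrac14(4+w_*)(1-w_*),\qquad1-A^2=\tfrac1{64}(1-w_*)(w_*^2+15w_*+64).$$
The condition $\Gamma(T_e)<0$ means $k(T_*)<1$. With $D^2=(1-A^2)/(1-g^2)$ it becomes
$$g^2<\Lambda(w_*),\qquad\Lambda(w)=\frac{w(17+3w)}{4(4+w)^2}.$$
The function $\Lambda$ increases from $0$ to $\frac15$ on $[0,1]$, and $8A=\sqrt{w_*}\,(7+w_*)$. So failure occurs exactly when $g^2<\frac15$ and $8A>\sqrt w\,(7+w)$, where $\Lambda(w)=g^2$. Inserting $A=g(1-h)/(h-g^2)$ gives the main case of the following result.

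**Theorem 2.** *Consider two extensively cross-connected modules of equal size, with $J_1,J_2\ge0$ and $J_p>0$. Let $g=J_1J_2/J_p^2$ and $h=(J_1^2+J_2^2)/(2J_p^2)$. Then $\rho\notin\mathcal S$ if and only if $J_1\ne J_2$, $g^2<\frac15$, and*
$$1-h>\Theta(w)\,(h-g^2),\qquad\Theta(w)=\frac{(4+w)(7+w)}{4\sqrt{17+3w}},\tag{11}$$
*where $w\in[0,1)$ is the solution of $\Lambda(w)=g^2$.*

*Proof in the remaining cases.* If $a=b$, then $\rho=\sigma_{a+s}$.

Let $a>b>0$ and $g\ge1$. If $s\le b$, subtracting $s$ from all three parameters leaves an uncoupled system. If $b<s\le\sqrt{ab}$, subtracting $b-\varepsilon$ with $\varepsilon$ small leaves a system in the main case with $A\le0$. Either way the reduced system has its law in $\mathcal S$. Then $\rho\in\mathcal S$ by (2) and Theorem 1.

Finally let $a>b=0$, and add a small $\varepsilon>0$ to all three parameters. If (11) holds, it continues to hold, so $\rho\boxplus\sigma_{2\varepsilon}\notin\mathcal S$. Theorem 1 then gives $\rho\notin\mathcal S$. If the strict reverse inequality holds, then $\rho\boxplus\sigma_{2\varepsilon}\in\mathcal S$, and $\rho\in\mathcal S$ by closedness. The case of equality follows by approaching $s$ from below. ∎

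### 2.3. The Finitely Cross-Connected Case

Fix $c<1$ and scale $H$ so that $J_p^2/c=1$. First take $J_1=J_2=0$. The cluster of a uniformly chosen node converges to a finite Poisson Galton–Watson tree. The averaged spectral law therefore converges to the expected spectral law $\rho^0$ of that tree. The tree has $n$ nodes with probability $e^{-cn}(cn)^{n-1}/n!$, and its law given $n$ does not depend on $c$.

A single edge has eigenvalues $\pm K_1$, and a path with two edges has eigenvalues $0$ and $\pm(K_1^2+K_2^2)^{1/2}$. Here the $K_i$ are independent standard Gaussians. Thus, on $\mathbb R\setminus\{0\}$,
$$\rho^0(d\lambda)=ce^{-2c}\,\frac{e^{-\lambda^2/2}}{\sqrt{2\pi}}\,d\lambda+c^2e^{-3c}\,\frac{|\lambda|}2e^{-\lambda^2/2}\,d\lambda+c^3e^{-4c}\rho_4(d\lambda)+O(c^4).\tag{12}$$
The measure $\rho_4$ is finite and independent of $c$, and the error is in total variation.

Let $\psi(x)=\operatorname{Re}(1-ix)^{-4}$. For $\eta,v>0$ we have $\int(\eta-i\lambda)^{-1}d\sigma_v=(\sqrt{\eta^2+4v}-\eta)/(2v)$. Differentiating three times in $\eta$ gives
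$$\int\psi(\lambda/\eta)\,\sigma_v(d\lambda)=\frac{\eta^5}{(\eta^2+4v)^{5/2}}>0 .$$
Hence $\int_{\lambda\ne0}\psi(\lambda/\eta)\,\rho(d\lambda)\ge0$ for every $\rho\in\mathcal S$.

We apply this test to the terms of (12) as $\eta\to0$.

- Against the Gaussian, the integral equals $\frac{\eta^4}6\int_0^\infty t^3e^{-\eta t-t^2/2}dt\le\eta^4/3$.
- Against the second density it is $\eta^2(-\frac16+o(1))$, because $\int_0^\infty x\psi(x)\,dx=-\frac16$.
- Against $\rho_4$ it tends to zero, by dominated convergence.

Choosing $\eta^2=c/4$ gives, as $c\to0$,
$$\int_{\lambda\ne0}\psi(\lambda/\eta)\,\rho^0(d\lambda)\le c^3\big(\tfrac1{48}-\tfrac1{24}+o(1)\big)<0 .$$
So for small $c$ the law $\rho^0$ has positive Lévy distance from the closed set $\mathcal S$. By Weyl's inequality, restoring the intra-module couplings moves each eigenvalue by at most $3\max(J_1,J_2)$, with probability tending to one. This proves:

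**Proposition 1.** *There is $c_0>0$ such that each $c\in(0,c_0)$ admits an $\varepsilon(c)>0$ with the following property. If $J_p>0$ and $J_1,J_2\le\varepsilon(c)J_p$, then no weak limit point of the averaged spectral law of $H$ belongs to $\mathcal S$.*

## 3. The Multi-Modular Case

We return to (1), with any number of modules and arbitrary sizes.

### 3.1. Hierarchical Systems

Call the system *hierarchical* if
$$S_{\mu\nu}\ge\min(S_{\mu\kappa},S_{\kappa\nu})\qquad\text{for all }\mu,\nu,\kappa .$$
This describes modules nested in groups, groups nested in larger groups, and so on. The coupling of two nodes depends only on the smallest unit containing both, and it is stronger in smaller units. Taking $\mu=\nu$ gives $S_{\mu\mu}\ge S_{\mu\kappa}$.

We argue by induction on $M$. A single module gives a semicircle. For $M\ge2$ the smallest entry $t$ of $S$ is attained off the diagonal. The relation "$\mu=\nu$ or $S_{\mu\nu}>t$" is then an equivalence relation with at least two classes. Subtracting $t$ from every entry decouples these classes, and each of them is hierarchical. The reduced system has its law in $\mathcal S$, by induction and convexity. By (2) and Theorem 1, so does the original system.

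Conversely, uncoupled systems are hierarchical, and they realize every finitely supported weight $W$. Such weights are weakly dense. We obtain:

**Theorem 3.** *The spectral law of every extensively cross-connected hierarchical system belongs to $\mathcal S$. The weak closure of the set of these laws is exactly $\mathcal S$.*

### 3.2. Nearly Homogeneous Systems

Now assume only that $0<\max S_{\mu\nu}\le(1+\delta)\min S_{\mu\nu}$, with $\delta$ small. We perturb the inverse Cauchy transform of the semicircle, as in the work of Bercovici and Voiculescu [14]. All implied constants below are absolute.

Normalize so that $r=1$ and $\sum r_\mu r_\nu S_{\mu\nu}=1$. Then $E_{\mu\nu}=S_{\mu\nu}-1$ satisfies $|E_{\mu\nu}|\le\delta$. Put $e_\mu=\sum_\nu E_{\mu\nu}r_\nu$ and $\varsigma=\sum r_\mu e_\mu^2\le\delta^2$.

With $\omega=z-G$, Eq. (1) becomes $G_\mu=(\omega-\sum_\nu E_{\mu\nu}r_\nu G_\nu)^{-1}$. Iteration at large $z$ gives $G=\sum_kb_k\omega^{-2k-1}$. Here $b_k$ is a sum over the $C_k$ rooted plane trees with $k$ edges, with a factor $E_{\mu\nu}$ on each edge and each vertex label averaged with the weights $r_\mu$.

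We have $b_0=1$, $b_1=0$ and $b_2=2\varsigma$. For $k\ge2$, summing out two leaves produces two factors $e$, so Cauchy–Schwarz gives $|b_k|\le4^k\delta^{k-2}\varsigma$. Thus the series equals $\omega^{-1}+\varsigma\,\omega^{-5}(2+O(\delta))$ for $|\omega^{-1}|\le10$. Inverting it,
$$z=\frac1G+G+\varsigma\,G^3\big(2+O(\delta)\big).\tag{13}$$
The error is an even analytic function of $G$ in $|G|<9$, with real coefficients.

By (2), $G$ is continuous up to the real axis and $|G|^2\le1/(1-\delta)\le2$. Hence (13) extends to the closed upper half-plane. At a point where $\rho(\lambda)>0$, put $X=(\operatorname{Re}G)^2$ and $Y=\pi^2\rho(\lambda)^2$. The imaginary and real parts of (13) give
$$\frac1{X+Y}=1+\varsigma\big(6X-2Y+O(\delta)\big),\qquad\lambda^2=X\big[2+\varsigma\big(8X-8Y+O(\delta)\big)\big]^2 .$$
The errors are analytic in $(X,Y)$ for $|X|,|Y|\le9$. The first equation has the unique solution $X=1-Y-\varsigma(6-8Y+O(\delta))$, analytic in $|Y|\le3$. Therefore
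$$\lambda^2=\Psi(Y):=4-4Y+\varsigma\big(8-64Y+64Y^2+O(\delta)\big).$$
By Cauchy's estimates, $\Psi$ is strictly decreasing and convex on $[0,2]$ when $\delta$ is small.

By continuity, every boundary point of $\{\rho>0\}$ satisfies $\lambda^2=\Psi(0)$. So $\{\rho>0\}=\{\lambda^2<\Psi(0)\}$. On this set $\pi^2\rho^2=\Psi^{-1}(\lambda^2)$ is a convex decreasing function of $\lambda^2$, and Lemma 1(i) applies.

**Theorem 4.** *There is an absolute constant $\delta_0>0$ such that $\rho\in\mathcal S$ for every extensively cross-connected system with $\max S_{\mu\nu}\le(1+\delta_0)\min S_{\mu\nu}$, whatever the number and sizes of its modules.*

## 4. Results

### 4.1. Two-Module Systems

The function $\Theta$ in (11) increases from $7/\sqrt{17}$ to $\sqrt5$. This gives simple bounds on the phase boundary. Let $a\ge b$ as before, and put
$$\kappa_c=\frac12+\frac7{2\sqrt{17}}\approx1.349 .$$
Failure requires $s>\sqrt{ab}$. Since $h\ge g^2$ there and $\Theta\ge2\kappa_c-1$, it also requires
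$$s^2-\kappa_c\,s(a+b)+(2\kappa_c-1)\,ab>0 .$$
The left-hand side is convex in $s$, and it is non-positive at $s=\sqrt{ab}$ and at $s=\kappa_ca$. Hence
$$J_p^2\le\kappa_c\max(J_1^2,J_2^2)\quad\Longrightarrow\quad\rho\in\mathcal S .$$
For $J_2=0<J_1$, Theorem 2 shows that this condition is also necessary. So $\kappa_c$ cannot be improved.

In the other direction, suppose that $a>b$ and $s\ge\sqrt5\,a$. Then $g^2<\frac15$ and $s^2-\frac{1+\sqrt5}2s(a+b)+\sqrt5\,ab>0$, which implies (11). For $J_1\ne J_2$ the phase boundary therefore lies in the range
$$1.16<J_p/\max(J_1,J_2)<1.50 .$$

All four extensively cross-connected densities plotted in [1, Figs 1 and 2] have $J_p<J_1$. They are therefore exact superpositions of semicircles, although three of the four systems are not hierarchical.

### 4.2. Multi-Modular Systems

Under the hypotheses of Theorem 3 or 4, the law $\rho$ is unimodal. The internal gaps and vanishing cusps that occur for general block profiles [5] are thus excluded. The spectral moments $m_{2k}$ also obey infinitely many constraints: the matrices $(m_{2(i+j)}/C_{i+j})_{i,j}$ and $(m_{2(i+j+1)}/C_{i+j+1})_{i,j}$ are positive semi-definite. For example,
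$$4\,m_2m_6\ge5\,m_4^2 .$$
A limiting spectrum that violates one of these constraints cannot come from an extensively cross-connected hierarchy.

A continuum of radii cannot be avoided. Suppose that all $S_{\mu\nu}>0$ and $\rho\in\mathcal S$, and let $v_+$ be the top of the support of $W$. By [7], $f(y)=\rho(2\sqrt y)$ is real analytic on $(0,v_+)$. Then so is $\mathcal If(w)=\int(v-w)_+\,W(dv)/(2v)$, and hence $W$ has a real analytic density on that interval. Also $W(\{0\})=0$, since $\rho$ has no atom. So either $\rho$ is a single semicircle, or the support of $W$ is all of $[0,v_+]$.

Finally, the triangle itself belongs to $\mathcal S$:
$$(1-|\lambda|)_+=\int_0^1\frac2{\pi R^2}\sqrt{(R^2-\lambda^2)_+}\;\frac{R\,dR}{\sqrt{1-R^2}} .$$
Indeed, both sides vanish at $\lambda=1$ and have derivative $-1$ on $(0,1)$. By Theorem 3, hierarchical spectra approximate the triangular law arbitrarily well.

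## 5. Summary and Conclusions

We have shown that a uniform coupling turns every superposition of centred semicircles into another one. This identifies the closure of the spectra of extensively cross-connected hierarchical systems with the closure of the spectra of uncoupled modules. A spectral law known only to finite accuracy therefore cannot establish that the modules of such a hierarchy interact, unless their number is bounded in advance. Exact superposition also holds for nearly homogeneous systems, and for two equal modules precisely up to the boundary given in Theorem 2.

Several questions remain open. We have not classified all coupling matrices, even for two modules of unequal size, and we have not determined the best $\delta_0$. We do not know whether the free convolution of two arbitrary members of $\mathcal S$ lies in $\mathcal S$. For finite cross-connectivity, Proposition 1 covers only small $c$ and weak intra-module couplings. It does not decide whether the nearly triangular density found in [1] at $c=2$ is a superposition.

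## References

[1] G. Ergün and R. Kühn, Spectra of modular random graphs, *J. Phys. A* **42** (2009) 395001; arXiv:0908.3155.

[2] R. Kühn and J. van Mourik, Spectra of modular and small-world matrices, arXiv:1012.0529.

[3] I. J. Farkas, I. Derényi, A.-L. Barabási and T. Vicsek, Spectra of "real-world" graphs: beyond the semicircle law, *Phys. Rev. E* **64** (2001) 026704.

[4] Y. Zhu, A graphon approach to limiting spectral distributions of Wigner-type matrices, arXiv:1806.11246.

[5] O. H. Ajanki, L. Erdős and T. Krüger, Quadratic vector equations on complex upper half-plane, arXiv:1506.05095.

[6] L. A. Pastur, On the spectrum of random matrices, *Theor. Math. Phys.* **10** (1972) 67.

[7] P. Biane, On the free convolution with a semi-circular distribution, *Indiana Univ. Math. J.* **46** (1997) 705.

[8] T. Hasebe and Y. Ueda, Large time unimodality for classical and free Brownian motions with initial distributions, arXiv:1710.08240.

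[9] T. Oraby, The spectral laws of Hermitian block-matrices with large random blocks, *Electron. Commun. Probab.* **12** (2007) 465.

[10] V. Pérez-Abreu and N. Sakuma, Free infinite divisibility and free multiplicative mixtures of the Wigner distribution, arXiv:0910.1199.

[11] O. Arizmendi and T. Hasebe, Classical scale mixtures of Boolean stable laws, arXiv:1405.2162.

[12] M. Nagumo, Über die Lage der Integralkurven gewöhnlicher Differentialgleichungen, *Proc. Phys.-Math. Soc. Japan* **24** (1942) 551.

[13] H. Bercovici and D. Voiculescu, Free convolution of measures with unbounded support, *Indiana Univ. Math. J.* **42** (1993) 733.

[14] H. Bercovici and D. Voiculescu, Superconvergence to the central limit and failure of the Cramér theorem for free random variables, *Probab. Theory Related Fields* **103** (1995) 215.
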